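# Round-to-nearest freezes rounding errors into a random field: a five-thirds law for randomized Kaczmarz on tall random systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The known bound on the error floor of randomized Kaczmarz with round-to-nearest is of order $\tilde\kappa^2u$, where $\tilde\kappa=\|A\|_F\|A^+\|$ and $u$ is the unit roundoff. Stochastic rounding achieves $\tilde\kappa u$, and measured floors for round-to-nearest grow at an intermediate rate. We determine the floor for a class of tall random systems, without any statistical model for the rounding errors. The dimension is fixed, and the $m\to\infty$ independent rows are small Gaussian perturbations of random directions in a generic subspace of dimension at least five. The update is exact and the stored iterate is rounded. We assume that $\tilde\kappa^2u$ is polynomially small in $m$ and follow the iteration for polynomially many steps.

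For $m^{1/2+\varepsilon}\le\tilde\kappa\le m^{2-\varepsilon}$, the forward error is of exact order $\tilde\kappa^{5/3}m^{-1/3}u$ in probability. If one singular value is small, the rescaled error has a nondegenerate limit law, which up to an explicit scale factor is the same for all dimensions, row distributions and solutions in the class. Tail averaging then does not reduce the error. The cause is a bias produced by the small entries of the matrix, which converges to a Gaussian random field. We also extend the law to stochastic rounding with few random bits.

**Keywords:** randomized Kaczmarz; round-to-nearest; rounding error analysis; average-case stability; Gaussian random field; stochastic rounding

**MSC:** 65F10, 65G50, 60F17, 60G15

## 1 Introduction

The randomized Kaczmarz method [1] for $Ax=b$ needs about $\tilde\kappa^2$ steps to reduce the error by a constant factor, and each step ends by rounding the iterate. If these rounding errors add coherently, they leave a relative error of order $\tilde\kappa^2u$. If they behave like independent noise, they leave $\tilde\kappa u$. Dereźiński, Epperly, Needell and Xue [2] proved the upper bound $\tilde\kappa^2u$ and exhibited a loss of forward stability in experiments. Chang [3] proved that stochastic rounding (SR) attains $\tilde\kappa u$.

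For round-to-nearest (RN), the default in IEEE arithmetic, neither description fits the measurements. In the experiments of [3] the floor grows overall like $\tilde\kappa^{1.3}$ to $\tilde\kappa^{1.5}$, with steeper local slopes. Averaging removes only part of it, and the error of the average differs by up to a factor of ten between matrices with the same $\tilde\kappa$.

Existing theories do not explain these observations. Probabilistic rounding error analysis assumes unbiased errors [4]. This assumption is a theorem for SR [5], and it underlies recent scaling laws for stochastic gradient descent [6], but it can only produce the exponent one. Work on adaptive filters describes how an iteration stalls when its updates fall below half a unit in the last place (ulp) [7,8]. It treats an endless stream of fresh data, whereas a linear solver returns to the same rows many times. This reuse turns out to determine the floor.

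The mechanism is as follows. Suppose the residuals are about $s$ ulps. Row $i$ then changes component $j$ by about $|A_{ij}|s$ ulps. Earlier row choices randomize the residual, so the rounding error averages out unless $|A_{ij}|$ is of order $1/s$ or smaller. About $m/s$ entries are this small. Each contributes a bias of order one ulp, with a sign fixed by the matrix, so the net bias per step is about $(ms)^{-1/2}$ ulps. The exact iteration pulls the iterate along the smallest singular direction by $s/\tilde\kappa$ ulps per step. The two effects balance at $s=(\tilde\kappa^2/m)^{1/3}$, where the forward error is $\tilde\kappa s$ ulps.

We prove that this picture is correct for the random systems of Section 2. All results assume fixed dimension, $m\to\infty$, rounding of the stored iterate only, polynomially small $\tilde\kappa^2u$, and a polynomial number of steps.

1. For $m^{1/2+\varepsilon}\le\tilde\kappa\le m^{2-\varepsilon}$, the RN error after a burn-in satisfies, in probability,
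$$\|\hat x_k-x_\star\|\asymp\tilde\kappa^{5/3}m^{-1/3}u$$
(Theorem 3(a)). This is polynomially larger than $\tilde\kappa u$ and polynomially smaller than $\tilde\kappa^2u$.

2. If in addition exactly one singular value is small, the rescaled error is asymptotically constant along the run and converges in distribution to an explicit functional of a Gaussian process (Theorem 3(b)). The floor therefore remains random in the limit, and tail averages have the same error as the iterates.

3. For all polynomially large $\tilde\kappa$ the RN floor is $o(\tilde\kappa^2u)$. For $\tilde\kappa^2\le m$ it is within a factor $m^{\varepsilon}$ of $\tilde\kappa u$, for every $\varepsilon>0$ (Theorem 2).

4. Rounding to nearest with $r$ extra bits, followed by SR with $r$ random bits, divides the floor in item 1 by $2^r$. This holds for $r$ up to a fraction of $\frac13\log_2(\tilde\kappa^2/m)$ that approaches one as the dimension of the subspace grows (Theorem 4).

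The central step is a formula for the mean rounding error along the actual iteration (Theorem 1). Its proof uses three classical ideas: the Fourier description of quantization and dither [9,10], averaging over fast variables in stochastic approximation [11], and Hoeffding's decomposition of U-statistics [12,13]. Table 1 summarizes the closest results.

**Table 1.** Results on the error floor.

| Work | Rounding | Problems | Result |
|---|---|---|---|
| Dereźiński et al. [2] | any bounded errors, all operations | invertible $A$, $\tilde\kappa^2u\ll1$ | upper bound $\tilde\kappa^2u$ |
| Chang [3] | SR of the iterate | full column rank, $\tilde\kappa u<1/2$ | upper bound $\tilde\kappa u$; additional term $2^{-r}\tilde\kappa^2u$ with $r$ bits |
| Adaptive filtering [7,8] | deterministic quantization | fresh data | models of stalling |
| This paper | RN of the iterate | tall random systems, $m^{1/2+\varepsilon}\le\tilde\kappa\le m^{2-\varepsilon}$ | upper and lower bounds $\tilde\kappa^{5/3}m^{-1/3}u$; limit law for one small singular value |

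Section 2 describes the model. Sections 3–5 construct the bias field and show that it governs the iteration. Sections 6 and 7 derive the floors, Section 8 compares them with published measurements, and Section 9 concludes. Appendix A contains the longest proof.

## 2 Setting

**The iteration.** Let $A\in\mathbb R^{m\times n}$ have unit rows $a^{(1)},\dots,a^{(m)}$, and let $b=Ax_\star$. Starting from $\hat x_0=0$, each step draws $i$ uniformly and independently and computes
$$v_k=\hat x_k+\big(b_i-\langle a^{(i)},\hat x_k\rangle\big)a^{(i)},\qquad \hat x_{k+1}=\mathrm{fl}(v_k).\tag{1}$$
As in [3], the data and $v_k$ are exact. The storage format is binary, with $p$ significant bits, $u=2^{-p}$, and no overflow or underflow.

For an integer $r\ge0$, fl rounds each component to nearest with $p+r$ bits and then applies independent unbiased SR to reach $p$ bits. This uses $r$ random bits and is the corrected rule of Fitzgibbon and Felix [14]. **The case $r=0$ is RN.** For the matrices below, almost surely no tie ever occurs.

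**The systems.** The following data are fixed.

- **(A1)** Integers $5\le d<n$ and a matrix $W\in\mathbb R^{n\times(n-d)}$ with smallest singular value one. We write $\Pi$ for the orthogonal projector onto $\ker W^T$ and assume that any two columns of $\Pi$ are linearly independent.
- **(A2)** The law of a random unit vector $\theta\in\ker W^T$, with a smooth positive density on the unit sphere of that subspace.
- **(A3)** A solution $x_\star$ with $W^Tx_\star\ne0$, such that no $|x_{\star,j}|$ is zero or a power of two.

The conditions on $\Pi$ and $x_\star$ hold generically. The rows of $A$ are independent copies of
$$a=\sqrt\nu\,(\theta+\sigma W\xi),\qquad \nu=(1+\sigma^2\|W\xi\|^2)^{-1},\tag{2}$$
where $\xi\sim N(0,I_{n-d})$ is independent of $\theta$. Thus $A$ is a dense matrix of rank $d$ plus a small perturbation.

We let $m\to\infty$, and allow $\sigma,u,r$ to depend on $m$ subject to
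$$\sigma\le m^{-\varepsilon},\qquad m^{-1/\varepsilon}\le2^{-r}u\le u\le m^{-\varepsilon}\sigma^2,\tag{3}$$
for a fixed $\varepsilon\in(0,1/2)$. The floor is measured on the window
$$\mathcal K=\{k:\ \sigma^{-2}\log^2m\le k\le m^{1/\varepsilon}\}.$$
Decreasing $\varepsilon$ weakens (3) and enlarges the window. Assumptions (A1)–(A3), (2) and (3) are in force throughout.

**Rescaled variables.** Put $q=2^r$ and $\bar u=u/q$, and describe an iterate $\hat x$ by
$$e=\frac{\hat x-x_\star}{\bar u},\qquad y=\Pi e,\qquad w=\sigma W^Te,\qquad s=\|w\|.$$
By the law of large numbers, $\|Ae\|^2/m=(1+o(1))\big(\mathbb E\langle\theta,y\rangle^2+s^2\big)$ uniformly in $e$. Hence $\sigma\tilde\kappa\to1$ in probability. Also
$$\frac{s}{\sigma\|W\|}\le\|e\|\le\|y\|+\frac s\sigma.\tag{4}$$
With $\rho=\langle\theta,y\rangle+\langle\xi,w\rangle$ and $\delta=(\mathrm{fl}(v)-v)/\bar u$, a step with row $a$ gives
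$$y'=(I-\nu\theta\theta^T)y-\nu\langle\xi,w\rangle\theta+\Pi\delta,\qquad w'=w-\nu\sigma^2\rho\,W^TW\xi+\sigma W^T\delta.\tag{5}$$
Since $\|v\|\le\|x_\star\|+\bar u\|e\|$,
$$\|\delta\|\le Cq+2u\|e\|,\qquad\|\mathbb E[\delta\mid e,a]\|\le C+u\|e\|.\tag{6}$$

**Conventions.** Constants $c,C>0$ do not depend on $m$. We write $X\lesssim Y$ for $X\le C(\log m)^CY$. An event holds *with overwhelming probability* if its complement has probability $O(m^{-J})$ for every $J$. Polynomially many such events can be intersected, and their complements are negligible in the expectations below. We put $L=\lceil\log^2m\rceil$.

By (A1) and (A2), each component $\theta_j$ has a bounded density $\mu_j$, continuous and positive at zero, and each pair of components has a bounded joint density. In particular,
$$\mathbb E\min\{1,\tau/|\theta_j|\}\le C\tau\log(2+1/\tau),\qquad\mathbb E\min\{1,\tau/|\theta_j|\}^2\le C\tau.\tag{7}$$

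The spacing of the storage format at $x_{\star,j}$ is $uh_j$, where $h_j=2^{1+\lfloor\log_2|x_{\star,j}|\rfloor}$. Let $\psi(x)=x-\operatorname{round}(x)$ be the sawtooth function, and set $\Psi(x)_j=h_j\psi(x_j/h_j)$ for $x\in\mathbb R^n$.

**Lemma 1.** *Let $X$ be Gaussian with any mean and standard deviation $\varsigma>0$.*

*(a) $|\mathbb E\psi(X)|\le C\min\{1,1/\varsigma\}$.*

*(b) If $X'$ is any random variable with $|X'-X|\le\tau$, then*
$$\mathbb P(\operatorname{round}X'\ne\operatorname{round}X)+\mathbb E|\psi(X')-\psi(X)|^2\le C\min\{1,\tau+\tau/\varsigma\}.$$

*Proof.* For (a), integrate by parts, using that $\psi$ has a bounded primitive. For (b), $X$ modulo one has density at most $C(1+1/\varsigma)$. Unless $X$ is within $\tau$ of a half-integer, both variables round to the same integer and $|\psi(X')-\psi(X)|^2\le\min\{1,\tau^2\}\le\tau$. □

## 3 The bias field

Suppose that $w$ is held fixed, that rounding is ignored, and that a fresh row is drawn at every step. With $\nu=1$, the recursion (5) for $y$ then has the stationary law $N(0,s^2\Pi)$. This suggests that the mean rounding error of row $a$, and its average over the matrix, are
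$$F_w(a)=\mathbb E_\zeta\,\Psi\big((\langle\xi,w\rangle+\|w\|\zeta)\theta\big),\qquad V(w)=\frac1m\sum_{i=1}^mF_w(a^{(i)}),\tag{8}$$
where $\zeta\sim N(0,1)$. We call $V$ the *bias field*. Section 4 justifies the name. Here we find its limit.

We have $F_w(a)_j=h_j\chi(\theta_j/h_j,\xi,w)$, where
$$\chi(t,\xi,z)=\mathbb E_\zeta\psi\big(t(\langle\xi,z\rangle+\|z\|\zeta)\big)=\sum_{\ell\ge1}\frac{(-1)^{\ell+1}}{\pi\ell}\sin(2\pi\ell t\langle\xi,z\rangle)\,e^{-2\pi^2\ell^2t^2\|z\|^2}.$$
This function is odd in $\xi$ and in $z$, and $\chi(t,\xi,Sz)=\chi(St,\xi,z)$ for $S>0$. In particular $\mathbb EF_w(a)=0$, and $V$ is odd.

Let $G$ be the centered Gaussian field on $\mathbb R^{n-d}\setminus\{0\}$ with covariance
$$K(z,z')=\int_{\mathbb R}\mathbb E_\xi[\chi(t,\xi,z)\chi(t,\xi,z')]\,dt=\frac1{4\pi^{5/2}}\sum_{\ell,\ell'\ge1}\frac{(-1)^{\ell+\ell'}}{\ell\ell'}\Big(N_-^{-1/2}-N_+^{-1/2}\Big),\tag{9}$$
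where $N_\pm=\ell^2\|z\|^2+\ell'^2\|z'\|^2\pm\ell\ell'\langle z,z'\rangle$. The series follows by integrating term by term. It converges absolutely because $N_\pm\ge\ell\ell'\|z\|\|z'\|$. For every $S>0$, the field $S^{1/2}G(S\,\cdot)$ has the same law as $G$.

Let $\mathbf G$ be a vector of $n$ independent copies of $G$, and put $D=\operatorname{diag}(h_j^3\mu_j(0))$.

**Lemma 2 (limit of the bias field).** *(a) For every $S>0$,*
$$\mathbb E\sup_{\|w\|\ge S}\Big(\frac{\|V(w)\|}{\|w\|}+\|\nabla V(w)\|\Big)\le Cm^{-1/2}S^{-3/2}.$$
*(b) If $S\to\infty$ and $S/m\to0$, then $V_S(z)=(mS)^{1/2}V(Sz)$ converges in distribution to $D^{1/2}\mathbf G(z)$, in the topology of locally uniform convergence on $z\neq0$.*

*Proof.* Let $\varphi_s$ be the density of $N(0,s^2)$, so that $\chi=\int\psi(tx)\varphi_{\|z\|}(x-\langle\xi,z\rangle)\,dx$. Differentiating the kernel and integrating by parts gives, on the annulus $1\le\|z\|\le2$,
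$$|\partial_z^\alpha\chi(t,\xi,z)|\le C_\alpha(1+\|\xi\|)^{|\alpha|}\min\{1,1/|t|\}.$$
The summands of $V$ are independent and centered. By (7), $\mathbb E\|\partial^\alpha V_S(z)\|^2\le C_\alpha$ on the annulus, for all $m$ and $S$. Sobolev embedding bounds the expected $C^1$ norm of $V_S$ there by a constant. Summing over the scales $2^lS$, $l\ge0$, proves (a). The same bound gives tightness in (b).

The summands of $V_S$ are bounded by $C(S/m)^{1/2}\to0$. By Lindeberg's theorem it suffices to compute the limiting covariances. Dominated convergence gives
$$S\,\mathbb E[F_{Sz}(a)_jF_{Sz'}(a)_j]=h_j^3\int\mu_j(h_jt/S)\,\mathbb E_\xi[\chi(t,\xi,z)\chi(t,\xi,z')]\,dt\longrightarrow h_j^3\mu_j(0)K(z,z').$$
For two different components, the bounded joint density makes the covariance $O(S^{-1}\log^2S)$. □

The next lemma provides spheres on which the bias beats the contraction in every direction. Define
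$$\Lambda(z)=\frac{\langle Wz,\ D^{1/2}\mathbf G(z)-Wz\rangle}{\|z\|^2}.$$

**Lemma 3 (repelling spheres).** *Almost surely there are infinitely many $l\ge0$ such that $\Lambda>0$ on the whole sphere $\|z\|=2^{-l}$. If $n-d=1$, then*
$$Z=\Big(\sup_{z\ge1}\frac{G(z)}z\Big)^{2/3}\tag{10}$$
*is almost surely positive and finite, and is not constant.*

*Proof.* Represent $G(z)=\int\chi(t,\xi,z)\,d\mathcal W$, where $\mathcal W$ is white noise for the product of $dt$ and the law of $\xi$. For $\|z\|=1$ we have $\mathbb E_\xi[\chi(t,\xi,z)\xi]=g(t)z$, with
$$g(t)=2t\sum_{\ell\ge1}(-1)^{\ell+1}e^{-4\pi^2\ell^2t^2}.$$
This is a nonzero function in $L^2(\mathbb R)$. The vector $X=\int g(t)\xi\,d\mathcal W$ has covariance $\|g\|_2^2I$, and $\mathbb E[G(z)X]=\|g\|_2^2z$. Hence $G(z)-\langle X,z\rangle$, restricted to the unit sphere, is independent of $X$.

It follows that $\mathbf G(z)=\mathbf Xz+\mathbf G'(z)$ on the unit sphere, where the Gaussian matrix $\mathbf X$ has full support and is independent of the continuous field $\mathbf G'$. With positive probability, $\mathbf G'$ is bounded by a given large constant and $\mathbf X$ is close to a much larger multiple of $D^{-1/2}W$. So the event
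$$\langle Wz,D^{1/2}\mathbf G(z)\rangle\ge1\quad\text{for all }\|z\|=1$$
has positive probability.

The fields $2^{-l/2}\mathbf G(2^{-l}\,\cdot)$ on the unit sphere, $l\in\mathbb Z$, form a stationary Gaussian sequence. Dominated convergence in (9) gives $S^{1/2}K(z,Sz')\to0$ as $S\to0$. Thus its covariances tend to zero with the lag, and the sequence is mixing. By the ergodic theorem, the event above occurs for infinitely many positive and infinitely many negative $l$. For such an $l$, we have $\Lambda\ge2^{3l/2}-\|W\|^2$ on the sphere of radius $2^{-l}$. This proves the first claim.

If $n-d=1$, then $\langle W,D^{1/2}\mathbf G\rangle$ is distributed as a positive multiple of $G$, and the negative $l$ show that $Z>0$. Lemma 2 shows that $Z<\infty$. Finally $Z^{3/2}\ge G(1)$, so $Z$ has unbounded support. □

## 4 The drift of the iteration

The matrix is sampled repeatedly, and the iterate lives on a grid. It is therefore neither Gaussian nor independent of the row being applied. We show that $V$ nevertheless gives the mean rounding error $L$ steps ahead. Put
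$$\underline s=m^\varepsilon\max\{q^{(d-1)/(d-2)},\ (\sigma m)^{-1}\}.$$
Call a state *regular* if $s\ge\underline s$ and $\|y\|\le s\log^4m$.

Suppose a state has $s\ge c\underline s$ and $\|y\|\lesssim s$, and apply at most $L+1$ steps whose rows satisfy $\|\xi\|\le\log m$. Induction with (3)–(6) shows that the resulting states obey
$$\|y_l\|\lesssim s,\qquad\|w_l-w\|\lesssim\sigma(q+\sigma s)\lesssim m^{-\varepsilon}\sigma s.\tag{11}$$

**Lemma 4.** *Let $\bar s_k=\max\{s_k,\underline s\}$. With overwhelming probability, for all $k\le2m^{1/\varepsilon}$ we have $\|w_{k+1}-w_k\|\lesssim\sigma\bar s_k$, and also $\|y_k\|\le\bar s_k\log^4m$ if $k\ge L$.*

*Proof.* With overwhelming probability all rows have $\|\xi^{(i)}\|\le\log m$, and $m^{-1}\sum_i\theta^{(i)}\theta^{(i)T}\succeq c\Pi$. For such a matrix, a random factor $I-\nu\theta\theta^T$ contracts mean squared norms on $\ker W^T$ by a factor $1-c$. By Markov's inequality, with overwhelming probability every product of $L$ consecutive factors in the run has norm at most $\sigma$ on this subspace.

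By (A3), $\|y_0\|\le C_0s_0/\sigma$. As long as $\|y_k\|\le2C_0\bar s_k/\sigma$, (3)–(6) give $\|\delta_k\|\le\bar s_k$ and $\|w_{k+1}-w_k\|\lesssim\sigma\bar s_k$. So $\bar s_k$ changes by a factor $1+o(1)$ over $L$ steps. Iterating (5) gives
$$\|y_k\|\le\|y_0\|+CL\bar s_k\log m\quad(k<L),\qquad\|y_k\|\le\sigma\|y_{k-L}\|+CL\bar s_k\log m\quad(k\ge L).$$
These bounds close the induction and prove the lemma. □

Near $x_\star$ the floating-point vectors form a lattice, which we extend periodically to all of $\mathbb R^n$. On this lattice a step is
$$e'=e+\mathcal R(-\langle a,e\rangle a),$$
where $\mathcal R$ rounds component $j$ to the nearest multiple of $h_j$ and then stochastically to a multiple of $qh_j$. The mean rounding error is
$$f_a(e)=\Psi(\langle a,e\rangle a).$$
Let $T_a$ be the Markov operator of this step, and define
$$P_A=\frac1m\sum_iT_{a^{(i)}},\qquad\hat f=\frac1m\sum_if_{a^{(i)}},\qquad P=\mathbb E_aT_a,\qquad\bar f=\mathbb E_af_a.$$
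The operator $P_A$ describes the actual iteration. The operator $P$ describes an iteration with a fresh row at every step.

**Lemma 5 (fresh rows).** *Uniformly over lattice states with $\|y\|\lesssim s$ and $c\underline s\le s\le Cm^{\varepsilon/2}/\sigma$:*

*(a) $\|\bar f(e)\|\lesssim s^{-1}+\sigma$;*

*(b) $\|P^L\bar f(e)\|\lesssim\sigma$;*

*(c) $\mathbb E_a\|P^Lf_a(e)-F_w(a)\|^2\lesssim\sigma s+m^{-\varepsilon/6}s^{-1}$.*

The proof is in Appendix A. Part (b) says that fresh rows leave a negligible bias. Part (c) identifies the contribution of a single row with an error small compared with $s^{-1/2}$ in the range of interest.

**Theorem 1 (drift formula).** *Let $B(w)=\sigma W^T(V(w)-\sigma Ww)$. With overwhelming probability over $A$, every regular state $e$ satisfies*
$$\big\|\mathbb E[w_{k+L+1}-w_{k+L}\mid A,\ e_k=e]-B(w)\big\|\lesssim m^{-\varepsilon/12}\sigma\big(\sigma s+(ms)^{-1/2}\big).$$

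*Proof.* We may assume that all rows have $\|\xi^{(i)}\|\le\log m$, so that (11) applies. The averages of $\nu\xi\theta^T$ and $\nu\xi\xi^T-I$ over the rows are $\lesssim m^{-1/2}+\sigma^2$ with overwhelming probability. Hence the unrounded part of the increment in (5) has conditional mean $-\sigma^2W^TWw$, up to an error $\lesssim\sigma^2s(m^{-1/2}+\sigma)$. It remains to compare the conditional mean of $\delta_{k+L}$ with $V(w)$.

If $s>m^{\varepsilon/2}/\sigma$, both are $\lesssim m^{-\varepsilon/2}\sigma s$, by (3), (6) and the boundedness of $V$.

Now let $s\le m^{\varepsilon/2}/\sigma$. By (3), (4) and (11), the next $L+1$ steps stay within $Cm^{-\varepsilon/2}$ of $x_\star$. By (A3) they agree with the lattice iteration, so the mean in question is $P_A^L\hat f(e)$. Only polynomially many lattice states are involved. It therefore suffices to prove each estimate below with overwhelming probability at a fixed state.

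Use the identity
$$P_A^L\hat f=P^L\hat f+\sum_{l=0}^{L-1}P_A^{L-1-l}(P_A-P)P^l\hat f.\tag{12}$$
At a fixed state $e'$ obeying the bounds (11),
$$(P_A-P)P^l\hat f(e')=\frac1{m^2}\sum_{i,i'}H(a^{(i)},a^{(i')})+\frac1m\sum_i(T_{a^{(i)}}-P)P^l\bar f(e'),$$
where $H(a,a')=(T_a-P)P^l(f_{a'}-\bar f)(e')$.

The kernel $H$ is bounded by a constant and has mean zero in each argument when the other is fixed. For such kernels, [13, Prop. 2.3] gives
$$\mathbb P\Big(\Big\|\sum_{i\ne i'}H(a^{(i)},a^{(i')})\Big\|>tm\Big)\le Ce^{-ct}.$$
The double sum, including its diagonal, therefore contributes $\lesssim1/m$.

The terms of the single sum are bounded, independent and centered. Their variance is at most $P^{l+1}\|\bar f\|^2(e')\lesssim(s^{-1}+\sigma)^2$, by Lemma 5(a) and (11). By Bernstein's inequality this sum contributes $\lesssim m^{-1/2}(s^{-1}+\sigma)+m^{-1}$. Since $P_A$ is a Markov operator and $L\lesssim1$, the same bound holds for the whole sum in (12).

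For the first term of (12), put $U(a)=P^Lf_a(e)-F_w(a)$. Then $\mathbb EU=P^L\bar f(e)$ and
$$P^L\hat f(e)-V(w)=P^L\bar f(e)+\frac1m\sum_i\big(U(a^{(i)})-\mathbb EU\big).$$
Apply Lemma 5(b) to the first term, and Bernstein's inequality with Lemma 5(c) to the second. Altogether,
$$\|P_A^L\hat f(e)-V(w)\|\lesssim\sigma+\frac1m+\frac1{s\sqrt m}+\sqrt{\frac{\sigma s}m}+\frac{m^{-\varepsilon/12}}{\sqrt{ms}}.$$
Regularity gives $s\ge m^\varepsilon$ and $\sigma s\ge m^{\varepsilon-1}$. So the right side is $\lesssim m^{-\varepsilon/12}(\sigma s+(ms)^{-1/2})$. □

## 5 Barriers

The two terms of $B$ balance at the scale
$$s_*=(\sigma^2m)^{-1/3},\qquad\text{for which}\quad\sigma s_*=(ms_*)^{-1/2}.$$
At $w=s_*z$, the normalized radial drift is
$$\Lambda_m(z)=\frac{\langle w,B(w)\rangle}{\sigma^2\|w\|^2}=\frac{\langle Wz,\ V_{s_*}(z)-Wz\rangle}{\|z\|^2}.$$

**Proposition 1.** *Fix $c_0>0$. Let $t=t_m$ be deterministic and bounded away from zero, with $ts_*\ge2\underline s$. Outside an event of probability $o(1)$, the following implications hold.*

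*(a) If $\Lambda_m(z)\le-c_0$ for all $\|z\|\ge t$, then $s_k\le(1+o(1))ts_*$ for all $k\in\mathcal K$.*

*(b) If $t$ is bounded and $\Lambda_m(z)\ge c_0$ for $t\le\|z\|\le(1+c_0)t$, then $s_k\ge ts_*$ for all $k\le m^{1/\varepsilon}$.*

*Proof.* Put $S=ts_*$ and $N=\lceil m^{-\varepsilon/2}\sigma^{-2}\rceil$. By Lemma 2(a), with probability $1-o(1)$,
$$\|B(w)\|/\|w\|+\|\nabla B(w)\|\le C\sigma^2\log m\qquad(\|w\|\ge S/2).\tag{13}$$
Condition on a matrix that satisfies (13), Theorem 1 and the row bounds in the proof of Lemma 4. Let $\mathcal F_j$ be the history up to $e_j$.

Fix $L\le k\le m^{1/\varepsilon}$ and suppose $s_k\ge S$. Let $\tau$ be the first $j\ge k$ at which $e_j$ is not regular or $s_j\notin[s_k/2,2s_k]$. With $X_j=w_{j+1}-w_j$, consider
$$\mathbf 1_{\{j<\tau\}}\big(X_{j+L}-\mathbb E[X_{j+L}\mid\mathcal F_j]\big),\qquad j\ge k.$$
These vectors are $\lesssim m^{-\varepsilon}\sigma s_k$ by (11). On each residue class of $j$ modulo $L+1$ they are martingale differences. By Azuma's inequality, with overwhelming probability all their partial sums of length at most $N$ are
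$$\lesssim m^{-\varepsilon}\sigma s_k\sqrt N\le m^{-3\varepsilon/4}N\sigma^2s_k.$$
The first $L$ increments obey the same bound.

Before $\tau$ we have $(ms_j)^{-1/2}\le C\sigma s_j$. So Theorem 1 and (13) give, for $l\le\min\{N,\tau-k\}$,
$$\Big\|w_{k+l}-w_k-\sum_{j=k}^{k+l-1}B(w_j)\Big\|\lesssim m^{-\varepsilon/12}N\sigma^2s_k.$$
By (13), $\|w_{k+l}-w_k\|\lesssim m^{-\varepsilon/2}s_k$. Together with Lemma 4, this shows $\tau>k+N$. Using the derivative bound in (13) to replace $B(w_j)$ by $B(w_k)$, we obtain
$$\log\frac{s_{k+N}}{s_k}=N\sigma^2\big(\Lambda_m(w_k/s_*)+o(1)\big),\qquad\max_{l\le N}\Big|\frac{s_{k+l}}{s_k}-1\Big|=o(1).\tag{14}$$
A union bound makes (14) hold uniformly for all such $k$. Note also that $cm^\varepsilon/\sigma\le s_0\le Cm^{1/\varepsilon}$, so $s_0/s_*\to\infty$.

(a) Each block of $N$ steps that starts at or above $S$ lowers $\log s$ by at least $c_0N\sigma^2/2$. Hence $s$ falls below $S$ within $O(\sigma^{-2}\log m)$ steps. By Lemma 4, any later upward crossing of $S$ lands below $(1+o(1))S$. From that crossing on, successive blocks end lower than they start, until one ends below $S$. The second part of (14) controls $s$ inside the blocks.

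(b) During the first $L$ steps, $s$ stays above $S'=(1+c_0)S$. Any later downward crossing of $S'$ lands above $(1-o(1))S'$. From there, successive blocks end higher than they start, until one ends above $S'$. So $s_k\ge(1-o(1))S'\ge S$ throughout. □

## 6 The error floor

Since $\|Wz\|\ge\|z\|$, we have $\Lambda_m(z)\le-1/2$ whenever $\|V_{s_*}(z)\|\le\|z\|/2$. Lemma 2(a) and Markov's inequality therefore give
$$\mathbb P\big(\Lambda_m(z)\le-1/2\text{ for all }\|z\|\ge t\big)\ge1-Ct^{-3/2}.\tag{15}$$

**Theorem 2 (upper bound).** *In the setting of Section 2, with probability tending to one,*
$$\max_{k\in\mathcal K}\|\hat x_k-x_\star\|\le Cm^\varepsilon u\,\max\Big\{2^{r/(d-2)}\tilde\kappa,\ \ 2^{-r}\frac{\tilde\kappa^{5/3}}{m^{1/3}},\ \ 2^{-r}\frac{\tilde\kappa^2}m\Big\}.$$

*Proof.* Apply (15) and Proposition 1(a) with $ts_*=2\max\{\underline s,m^\varepsilon s_*\}$. By Lemma 4 and (4), the error is at most $C\bar u\,ts_*/\sigma$. Substitute the definitions of $\underline s$ and $s_*$, and use $\sigma\tilde\kappa\to1$. □

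The exponent $\varepsilon$ may be taken arbitrarily small. For $r=0$ the floor is thus $o(\tilde\kappa^2u)$, and it is at most $Cm^\varepsilon\tilde\kappa u$ when $\tilde\kappa^2\le m$. The middle term dominates for $m^{1/2}\le\tilde\kappa\le m^2$. Our main result shows that it is exact in the interior of this range.

**Theorem 3 (five-thirds law).** *In the setting of Section 2, let the rounding be RN and let $m^{1/2+\varepsilon}\le\sigma^{-1}\le m^{2-\varepsilon}$. Put*
$$E_m=\tilde\kappa^{5/3}m^{-1/3}u.$$

*(a) For every $\eta>0$ there are $0<c<C$ such that*
$$\liminf_{m\to\infty}\ \mathbb P\big(cE_m\le\|\hat x_k-x_\star\|\le CE_m\ \text{ for all }k\in\mathcal K\big)\ge1-\eta.$$

*(b) Let $d=n-1$, so that $W$ is a unit vector, and choose its sign so that $\langle W,x_\star\rangle>0$. Put $\gamma=\sum_jW_j^2h_j^3\mu_j(0)$. There are random variables $Z_m$, converging in distribution to the variable $Z$ of (10), such that*
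$$\max_{k\in\mathcal K}\Big\|\frac{x_\star-\hat x_k}{\gamma^{1/3}E_m}-Z_mW\Big\|\longrightarrow0\quad\text{in probability.}$$
*The same holds with $\hat x_k$ replaced by any convex combination of the iterates in the window.*

*Proof.* The hypothesis gives $m^{2\varepsilon/3}\le s_*\le m^{1-2\varepsilon/3}$, and hence $\sigma ms_*=(m/s_*)^{1/2}\ge m^{\varepsilon/3}$. We apply Sections 4 and 5 with $\varepsilon/4$ in place of $\varepsilon$. Then
$$s_*/\underline s\to\infty,\qquad s_*/m\to0.\tag{16}$$
So Proposition 1 applies to every fixed $t>0$, and Lemma 2(b) gives $\Lambda_m\Rightarrow\Lambda$ locally uniformly. Moreover $\bar us_*/\sigma=(1+o(1))E_m$ in probability. By (4) and Lemma 4, it suffices to study
$$z_m^-=\min_{k\in\mathcal K}s_k/s_*,\qquad z_m^+=\max_{k\in\mathcal K}s_k/s_*.$$

(a) The upper bound follows from (15) and Proposition 1(a) with a large fixed $t$.

For the lower bound, use Lemma 3 and the continuity of $\Lambda$. There are $c_0>0$ and a finite set of radii $t$ such that, with probability at least $1-\eta/2$, we have $\Lambda>c_0$ on one of the closed shells $t\le\|z\|\le(1+c_0)t$. This is an open condition on the field. By the portmanteau theorem, it holds for $\Lambda_m$ with lower limiting probability at least $1-\eta/2$. Proposition 1(b) then bounds $z_m^-$ below by the smallest radius.

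(b) Now $z$ is a scalar, $\Lambda_m$ is even, and $1+\Lambda(z)$ has the law of $\gamma^{1/2}G(z)/z$ as a process. Put $M_m(t)=\sup_{z\ge t}\Lambda_m(z)$. Lemma 2(a) controls large $z$, so Lemma 2(b) and the scaling of $G$ give
$$1+M_m(t)\ \Rightarrow\ \gamma^{1/2}\sup_{z\ge t}\frac{G(z)}z\ \overset{d}{=}\ \Big(\frac{\gamma^{1/3}Z}t\Big)^{3/2}.$$

Let $t>0$ be a continuity point of the law of $\gamma^{1/3}Z$, and fix $c_1>0$. If $M_m(t)\le-c_1$, Proposition 1(a) gives $z_m^+\le t+o(1)$.

Suppose instead that $M_m(t)\ge c_1$. By Lemma 2(a), outside an event of arbitrarily small probability, $\Lambda_m$ is negative beyond a fixed radius and has a bounded derivative on $[t,\infty)$. Then $\Lambda_m\ge c_1/2$ on one of finitely many fixed intervals contained in $[t,\infty)$, and Proposition 1(b) gives $z_m^-\ge t$.

Letting $c_1\to0$, we obtain for every $t'>t$
$$\liminf\mathbb P(z_m^+\le t')\ge\mathbb P(\gamma^{1/3}Z<t),\qquad\liminf\mathbb P(z_m^-\ge t)\ge\mathbb P(\gamma^{1/3}Z>t).$$
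Since $z_m^-\le z_m^+$, both converge in distribution to $\gamma^{1/3}Z$. The nonnegative variable $\arctan z_m^+-\arctan z_m^-$ then has mean tending to zero. By tightness, $z_m^+-z_m^-\to0$ in probability.

The lower barrier holds from step zero, and by Lemma 4 each step changes $w$ by a vanishing fraction of its size. So $w_k$ keeps its initial negative sign with probability tending to one. Finally $e_k=y_k+\sigma^{-1}w_kW$, and $y_k$ is negligible by Lemma 4. Take $Z_m=\gamma^{-1/3}z_m^-$. The claim for convex combinations follows from the uniformity in $k$. □

The law of $Z$ is determined by (9) and (10) alone. The dimension, the row distribution and the solution enter only through $\gamma$. Since $Z$ is not constant, $\tilde\kappa$ determines the order of the floor but not its value.

On the same systems, SR has a root-mean-square floor $O(\tilde\kappa u)$ [3, Thm. 2]. RN is therefore less accurate by a factor of order at least $(\tilde\kappa^2/m)^{1/3}$. In particular, RN satisfies no bound $C\tilde\kappa u\|x_\star\|$ with $C$ depending only on $n$, even with high probability on these random systems.

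## 7 Stochastic rounding with few random bits

Chang's bound for $r$ random bits is of order $\tilde\kappa u+2^{-r}\tilde\kappa^2u$ [3, Thm. 5]. It calls for about $\log_2\tilde\kappa$ bits, in analogy with the rule for sums in [15]. For the systems of Section 2, the relevant number is
$$r_*=\log_2s_*=\tfrac13\log_2(\tilde\kappa^2/m)+o(1).$$

**Theorem 4 (random bits).** *In the setting of Section 2, let $m^{1/2+\varepsilon}\le\sigma^{-1}\le m^{2-\varepsilon}$.*

*(a) If $r\le\frac{d-2}{d-1}\big(r_*-\frac\varepsilon2\log_2m\big)$, both conclusions of Theorem 3 hold with $E_m=2^{-r}\tilde\kappa^{5/3}m^{-1/3}u$. The floor is then of exact order $2^{r_*-r}\tilde\kappa u$.*

*(b) If $r=\lceil r_*\rceil$, then with probability tending to one the error on $\mathcal K$ is at most $Cm^\varepsilon s_*^{1/(d-2)}\tilde\kappa u$.*

*Proof.* In (a), $q^{(d-1)/(d-2)}\le m^{-\varepsilon/2}s_*$, so (16) still holds. The proof of Theorem 3 uses $r=0$ only through (16) and the value of $\bar u$. Part (b) follows from Theorem 2, because $2^r\asymp s_*\ge(\sigma m)^{-1}$. □

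These results need the first rounding to be to nearest. Truncation, which is used in the few-bit experiments of [3], destroys the symmetry behind Lemma 5(b).

Some assumption on the matrix is also necessary, as the classical stalling mechanism [7] shows. Let $\sigma$ be a power of two with $q\le1/(16\sigma)$ and $\bar u\le\sigma^2$. Take the two rows $(1,\pm\sigma)/\sqrt{1+\sigma^2}$, so that $\tilde\kappa\approx1/\sigma$, and let $x_\star=(3/2,3/2)$. Start at $x_\star+(0,E)$ with $E=\bar u/(8\sigma^2)$.

If the first error component is at most $3\sigma E$ in modulus, then after one step it is at most $3\sigma^3E+\sigma E+2u\le3\sigma E$. The update of the second component is at most $4\sigma^2E<\bar u$ and is rounded away. So the error never falls below $E\asymp2^{-r}\tilde\kappa^2u$, and the exponent two cannot be improved in the worst case.

## 8 Comparison with published experiments

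We ran no new experiments. Table 2 rescales the median RN errors in [3, Table 3] after the first inner solve, which consists of $4\tilde\kappa^2$ plain Kaczmarz steps in binary16.

**Table 2.** RN errors from [3], with $m=n=50$ and $u=2^{-11}$, under three normalizations.

| $\tilde\kappa$ | error | error$/(\tilde\kappa u)$ | error$/(\tilde\kappa^{5/3}u)$ | error$/(\tilde\kappa^2u)$ |
|---|---|---|---|---|
| 80 | 0.011 | 0.28 | 0.015 | 0.0035 |
| 160 | 0.028 | 0.36 | 0.012 | 0.0022 |
| 320 | 0.10 | 0.64 | 0.014 | 0.0020 |
| 640 | 0.32 | 1.02 | 0.014 | 0.0016 |

Only the normalization with exponent $5/3$ is nearly constant. These matrices are square and have $\tilde\kappa^2u>1$, so they lie outside our hypotheses. The table suggests that the law holds more widely, but does not establish it.

## 9 Conclusions

On the tall random systems studied here, the random choice of rows removes most of the bias of round-to-nearest. What remains comes from the small matrix entries and acts as a fixed random field. For $m^{1/2+\varepsilon}\le\tilde\kappa\le m^{2-\varepsilon}$, this field stops the convergence at an error of order $\tilde\kappa^{5/3}m^{-1/3}u$, when typical updates are still polynomially many ulps long. The mechanism yields the three features reported in [3]: an exponent between one and two and, for one small singular value, a floor that varies between matrices and survives averaging.

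The proofs do not cover dimension proportional to $m$, rounding inside the inner products, or $\tilde\kappa^2u\ge1$. For $\tilde\kappa\ge m^2$ we have only the upper bound of Theorem 2.

## Appendix A. Proof of Lemma 5

Here $e_l$ denotes the lattice iteration with fresh rows, started at $e$. With overwhelming probability all rows that occur have $\|\xi\|\le\log m$, so that (11) holds. The hypotheses give $q/s\le Cm^{-\varepsilon}$ and $\sigma^2s\le1$ for large $m$.

**Proof of (a).** Define
$$\beta_s(y)=\mathbb E\,\Psi(\rho\theta)=\mathbb E_\theta\int\varphi_s(\rho-\langle\theta,y\rangle)\,\Psi(\rho\theta)\,d\rho.$$
Given $\theta$, the variable $\rho\theta_j$ is Gaussian with standard deviation $s|\theta_j|$. Lemma 1(a) and (7) give $\sup_y\|\beta_s(y)\|\lesssim1/s$. It remains to show
$$\|\bar f(e)-\beta_s(y)\|\lesssim\sigma.\tag{17}$$

Fix $j$, and condition on $\theta$ and on the component of $\xi$ orthogonal to $w$. With the standard normal variable $\zeta=\langle\xi,w\rangle/s$,
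$$\rho\theta_j=\theta_j\big(\langle\theta,y\rangle+s\zeta\big),\qquad\langle a,e\rangle a_j=\theta_j\big(\langle\theta,y\rangle+s\Phi(\zeta)\big),$$
where
$$\Phi(\zeta)=\zeta+\Big(\zeta+\frac{\langle\theta,y\rangle}s\Big)\Big[\nu\Big(1+\frac{\sigma(W\xi)_j}{\theta_j}\Big)-1\Big].$$
On the interval of $\zeta$ where $\|\xi\|\le\log m$, we have $|\Phi(\zeta)-\zeta|+|\Phi'(\zeta)-1|\le\tau$ for some $\tau\lesssim\sigma/|\theta_j|$.

If $\tau\le1/\log m$, then $\Phi$ is increasing on this interval. By a change of variables, it maps the Gaussian measure on the interval to a measure with density at most $(1+C\tau\log m)\varphi_1$. Up to the probability of the complement of the interval, the total variation distance between $\Phi(\zeta)$ and $\zeta$ is therefore $\lesssim\min\{1,\sigma/|\theta_j|\}$. This bound is trivial if $\tau>1/\log m$. Averaging with (7) proves (17). □

**Proof of (b).** We first freeze the slow variable. Let $Q$ be the Markov operator on $\ker W^T$ given by
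$$\tilde y'=\tilde y+\Pi\mathcal R(-\rho\theta),\qquad\rho=\langle\theta,\tilde y\rangle+\langle\xi,w\rangle,$$
with $w$ fixed at its initial value. Start it at $y$ and drive it by the same rows as $e_l$.

While $\tilde y_l=y_l$, the two unrounded increments differ by $\lesssim\sigma s$. By Lemma 1(b) and (7), their nearest points in $\prod_jh_j\mathbb Z$ differ with probability $\lesssim\sigma s$. When these points agree, we use the same stochastic rounding in both chains. Hence $\mathbb P(y_L\ne\tilde y_L)\lesssim\sigma s$.

Comparing Gaussian densities gives $\sup\|\beta_{s_L}-\beta_s\|\le C|s_L/s-1|\lesssim\sigma$. With (17) at $e_L$ and $\sup\|\beta_s\|\lesssim1/s$, we obtain
$$\|P^L\bar f(e)-Q^L\beta_s(y)\|\lesssim\sigma.$$

We now show that $Q^L\beta_s(y)$ is negligible. The lattice need not be symmetric about $x_\star$, so we let $Q$ act on smooth functions on all of $\ker W^T$. Write $Q=Q_0+\mathcal E$, where
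$$Q_0g(y)=\mathbb E\,g\big((I-\theta\theta^T)y-s\zeta\theta\big)$$
is the step without rounding. Both operators preserve odd functions, because $\mathcal R(-x)$ and $-\mathcal R(x)$ have the same law. The function $\beta_s$ is odd.

Use the seminorms $[g]_J=\max_{1\le i\le J}s^i\sup\|\nabla^ig\|$, with the operator norm on multilinear forms. Differentiating $\varphi_s$ gives $[\beta_s]_J\le C_J$. The chain rule gives
$$[Q_0g]_J\le\lambda[g]_J,\qquad\lambda=\max_{x\in\ker W^T,\ \|x\|=1}\mathbb E\|(I-\theta\theta^T)x\|<1.$$
Further,
$$\mathcal Eg(y)=\mathbb E\int\varphi_s(\rho-\langle\theta,y\rangle)\big[g(y-\rho\theta+\epsilon)-g(y-\rho\theta)\big]\,d\rho,$$
where $\epsilon=\Pi\mathcal R(-\rho\theta)+\rho\theta$. We have $\|\epsilon\|\le Cq$, and the law of $\epsilon$ given $(\theta,\rho)$ does not depend on $y$. The Leibniz rule and the mean value theorem therefore give
$$\sup\|\mathcal Eg\|+[\mathcal Eg]_J\le C_J\,(q/s)\,[g]_{J+1}.$$

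Fix $J=\lceil\varepsilon^{-2}\rceil$. Expand $Q^L\beta_s$ from the right, stopping in each term at the $J$th factor $\mathcal E$. This produces at most $(J+1)L^J$ terms, of two kinds.

- A term with fewer than $J$ factors $\mathcal E$ is an odd function with $[\,\cdot\,]_1\le C\lambda^{L-J}$. Its value at $y$ is at most $C\lambda^{L-J}\|y\|/s$, which is smaller than every power of $1/m$.
- Every other term has the form $Q^l\mathcal EU\beta_s$, where $U$ is a product of factors $Q_0$ and exactly $J-1$ factors $\mathcal E$. Since $Q$ is a Markov operator, this term is at most $C(q/s)^J\le Cm^{-1/\varepsilon}\le C\sigma$.

This proves (b). □

**Proof of (c).** Let $y_0^*\sim N(0,s^2\Pi)$ be independent of the rows, and use the rows of $e_l$ to run
$$y^*_{l+1}=(I-\theta\theta^T)y_l^*-\langle\xi,w\rangle\theta.$$
Each step replaces one component by an independent $N(0,s^2)$ variable, so $y_L^*\sim N(0,s^2\Pi)$.

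By (5) and (11), each step multiplies $y_l-y_l^*$ by $I-\theta\theta^T$ and adds a vector of norm $\lesssim q+\sigma^2s\lesssim q$. As in Lemma 4, the product of the $L$ projections is smaller than any fixed power of $1/m$ with overwhelming probability. Thus, with overwhelming probability,
$$\|y_L-y_L^*\|\le q'\quad\text{for a deterministic }q'\lesssim q.\tag{18}$$

Now let $a$, with components $(\theta,\xi)$, be independent of both chains, and put
$$\Gamma(Y)=\Psi\big((\langle\theta,Y\rangle+\langle\xi,w\rangle)\theta\big).$$
Then $\mathbb E[\Gamma(y_L^*)\mid a]=F_w(a)$ and $\mathbb E[f_a(e_L)\mid a]=P^Lf_a(e)$. The arguments of $\Psi$ in $f_a(e_L)$ and $\Gamma(y_L)$ differ by $\lesssim\sigma s$. So Lemma 1(b) and (7) give
$$\mathbb E\|f_a(e_L)-\Gamma(y_L)\|^2\lesssim\sigma s.$$
It remains to bound the mean square of $\mathbb E[\Gamma(y_L)_j-\Gamma(y_L^*)_j\mid a]$ for each $j$. We split at $t_0=m^{\varepsilon/3}/s$.

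*Small entries.* Let $|\theta_j|\le t_0$. Given $\theta$ and both chains, the two arguments are Gaussian with standard deviation $s|\theta_j|$. By (18) they differ by at most $q'|\theta_j|$. Lemma 1(b) bounds the conditional mean squared difference by $Cq'(|\theta_j|+1/s)\lesssim qt_0$. Since $\mathbb P(|\theta_j|\le t_0)\le Ct_0$, this part contributes
$$\lesssim qt_0^2\lesssim m^{-\varepsilon/3}/s.$$

*Large entries.* We show that, for both $Y=y_L$ and $Y=y_L^*$,
$$\mathbb E_a\Big[\mathbf 1_{\{|\theta_j|>t_0\}}\big|\mathbb E[\Gamma(Y)_j\mid a]\big|^2\Big]\lesssim m^{-\varepsilon/6}/s.\tag{19}$$
Given $\theta$ and $Y$, the argument of $\psi$ has a bounded density modulo one, because $s|\theta_j|\ge1$. Truncating the Fourier series of $\psi$ after $\lceil s^2\rceil$ terms therefore costs $O(s^{-2})$ in mean square. The remaining coefficients have total absolute value $O(\log s)$. By Minkowski's inequality, it suffices to bound, uniformly in $\ell\ge1$,
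$$\mathbb E_\theta\Big[\mathbf 1_{\{|\theta_j|>t_0\}}\big|\mathbb E_Ye^{2\pi\mathrm i\ell\theta_j\langle\theta,Y\rangle/h_j}\big|^2\Big]=\mathbb E_{Y,Y'}\,\mathbb E_\theta\Big[\mathbf 1_{\{|\theta_j|>t_0\}}e^{2\pi\mathrm i\ell\theta_j\langle\theta,Y-Y'\rangle/h_j}\Big],\tag{20}$$
where $Y'$ is an independent copy of $Y$.

Let $\Pi_j$ be the $j$th column of $\Pi$, and let $\mathbf n=\Pi_j/\|\Pi_j\|$. Write $\theta=t\mathbf n+\sqrt{1-t^2}\,\omega$, where $\omega$ lies on the sphere $S^{d-2}$ orthogonal to $\mathbf n$ in $\ker W^T$. Then $\theta_j=\|\Pi_j\|t$, and surface measure is $(1-t^2)^{(d-3)/2}\,dt\,d\omega$. Let $R$ be the length of the component of $Y-Y'$ orthogonal to $\mathbf n$.

For a smooth function $\phi$ on $S^{d-2}$,
$$\Big|\int e^{\mathrm i\langle x,\omega\rangle}\phi(\omega)\,d\omega\Big|\le C(1+\|x\|)^{-(d-2)/2},$$
where $C$ depends on finitely many derivatives of $\phi$ [16, Ch. VIII, §3]. Apply this for each fixed $t$, with $\phi$ given by the density of $\theta$ and $\|x\|\ge c|t|\sqrt{1-t^2}\,R$. Since $d\ge5$, the inner expectation on the right of (20) is at most
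$$C\min\Big\{1,\ \int_{|t|>t_0}(|t|R)^{-3/2}\,dt\Big\}\le C\min\{1,\ t_0^{-1/2}R^{-3/2}\}$$
in modulus.

By (18), with overwhelming probability $|R-R^*|\le2q'$, where $R^*$ is the length of an $N(0,2s^2I_{d-1})$ vector. We have $\mathbb P(R^*\le4q')\lesssim(q/s)^{d-1}$ and $\mathbb E(R^*)^{-3/2}\le Cs^{-3/2}$. Hence (20) is
$$\lesssim(q/s)^{d-1}+t_0^{-1/2}s^{-3/2}\lesssim m^{-\varepsilon/6}/s.$$
The last step uses $s\ge cm^\varepsilon q^{(d-1)/(d-2)}$. This proves (19) and completes the proof of (c). □
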